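\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\Id{\mathrm{Id}}
\def\clip{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp error floor for the discretization of graphops\\ and the size transferability of GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a graph limit be replaced by a finite graph on which graph neural networks (GNNs) behave in the same way, whatever the input signal? The answer is yes for dense graphs and no for bounded-degree graphs. We determine the worst-case error, up to absolute constants, on the whole scale of graphops between these extremes. Suppose that a normalized graphop is bounded from $L^p$ to $L^q$ with $p<q$, and let $\rho=\sqrt{(p-1)/(q-1)}$. Its discretizations approximate it, and the GNNs built on it, to within $O(\rho)$ in the Wasserstein action metric, with no smoothness assumption on the graphop or the signals. Conversely, an explicit graphop in this class has distance $\Omega(\rho)$ from every finite graph, and even from every nonlinear operator on a finite probability space. Whenever $\rho>0$, the number of vertices needed to imitate the finite graphs of the class to accuracy $\eps$ has no computable bound. The upper bound rests on a sharp form of Miclo's hyperboundedness theorem: the essential spectrum lies in $[-\rho,\rho]$.
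\end{abstract}

\section{Introduction}

The parameters of a GNN do not depend on the number of vertices, so a network trained on a small graph can be run on a large one. Graph limits are a standard tool for justifying this practice. An \emph{approximation} theorem compares a limit object with its finite discretizations, and a \emph{transferability} theorem follows by comparing two discretizations. For dense graphs, this program has been carried out with graphons \citep{ruiz,levie}.

\citet{le} extended the program to sparser graphs through the \emph{graphops} of \citet{bs}. A graphop is an operator, and the \emph{action metric} compares two operators by their behavior on all bounded signals. The bounds of \citet{le} hold in a weaker metric, which tests only Lipschitz signals on $[0,1]$, and they require regularity of the operator. The restriction on signals matters. Learned positional encodings, adversarial features and solutions of optimization problems all depend on the graph, and need not be smooth in any ordering of the vertices fixed in advance.

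This paper asks how well a graphop can be discretized when all signals are allowed. Graphop theory comes with a natural scale for the question, the norms $\|A\|_{p\to q}$. Bounded graphons have finite $1\to\infty$ norm, and they can be discretized to any accuracy. Limits of growing bounded-degree graphs have finite norm only for $p\ge q$, and some objects of this type, called graphings, are not limits of finite graphs at all \citep{kt,bclv,bcv}. Between them, for $1<p<q<\infty$, lie graphs of intermediate density such as noisy hypercubes. They have polynomially large degrees and strong expansion of small sets, so one might expect them to behave like dense graphs.

We show that they do not, and that a single number governs the entire scale. For $p,q\in[1,\infty]$ put
\[
\rho_{p,q}:=\sqrt{\frac{p-1}{q-1}}\quad\text{if }p<q,\qquad\qquad \rho_{p,q}:=1\quad\text{if }p\ge q.
\]
This is the hypercontractivity threshold of \citet{bonami} and \citet{nelson}. Let $\cG_{p,q}(C)$ be the set of graphops on $[0,1]$ with $\|A\|_{2\to2}\le1$ and $\|A\|_{p\to q}\le C$, and let $d_W$ be the Wasserstein form of the action metric. We prove that, for an absolute constant $c>0$ and all $p$, $q$ and $C\ge1$,
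\begin{equation}\label{eq:main}
c\,\rho_{p,q}\ \le\ \sup_{A\in\cG_{p,q}(C)}\ \inf_{B\text{ finite}}\ d_W(A,B)\ \le\ 9\,\rho_{p,q}.
\end{equation}
Neither bound depends on $C$.

\textbf{Contributions.}
\begin{enumerate}
\item We prove approximation and transferability theorems for graphops and graphop neural networks that hold for all signals, with error $O(\rho_{p,q})$ (Theorems \ref{thm:upper} and \ref{thm:gnn}). They use the discretization of \citet{le}.
\item We show that no discretization scheme improves this by more than a constant factor (Theorem \ref{thm:lower}). To our knowledge, our examples are the first graphops bounded from $L^p$ to $L^q$ with $p<q$ that are shown not to be limits of finite graphs. The proof is elementary.
\item For finite graphs, we show that a computable transferability rate exists if and only if $\rho_{p,q}=0$ (Theorem \ref{thm:uncomputable}).
\item We prove that the essential spectral radius of every $A\in\cG_{p,q}(C)$ is at most $\rho_{p,q}$, and we count the eigenvalues above this level (Theorem \ref{thm:spectral}). The constant is optimal.
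\end{enumerate}

\subsection{Related work}

Our starting point is \citet{le}, who prove a rate of $O(n^{-1/2})$ for Lipschitz signals. \citet{agl} study GNNs in a Wasserstein action metric and obtain generalization and universality results by compactness. Theorem \ref{thm:lower} shows that finite graphs are not dense among their bounded-fiber operators in that metric. It does not concern the coarser metric on computation trees that they also use. \citet{st} develop action convergence for nonlinear operators, and \citet{lw} study the transfer of optimization values on bounded-degree graphs.

The closest negative results concern graphings. \citet{kt} use Kazhdan's property (T) to construct graphings that are not local-global limits in the sense of \citet{hls}. \citet{bclv} and \citet{bcv} refute the Aldous--Lyons conjecture through an undecidability theorem. A nonzero graphing on $[0,1]$ has infinite $p\to q$ norm for all $p<q$, even after rescaling, so these examples lie at the end $\rho_{p,q}=1$ of the scale. We borrow one idea from \citet{kt}: approximate solutions that can be locally improved form finitely many clusters, and the clusters carry an exact algebraic structure. Their clusters consist of almost automorphisms. Ours consist of approximate coordinate functions of a cube. Encoding permutations by a noisy cube is the long code technique from hardness of approximation \citep{hastad,kkmo}, and Lemma \ref{lem:test} is a weak form of the theorem of \citet{fkn}.

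On the spectral side, \citet{miclo} proved the conjecture of Simon and H{\o}egh-Krohn that an ergodic reversible Markov operator bounded from $L^2$ to $L^q$, $q>2$, has a spectral gap. His proof uses the higher-order Cheeger inequalities of \citet{lot}. \citet{wang} and \citet{gluck} gave extensions, with the conclusion that the essential spectral radius is less than $1$. For Markov operators with $\|A\|_{p\to q}$ exactly $1$, the bound $\rho_{p,q}$ on the nontrivial spectrum is classical, and follows by expanding around constant functions. We are not aware of an earlier proof of this constant for the essential spectrum when the norm is merely finite. Our argument uses Gaussian projections of the spectral embedding, a device used for sparse cuts by \citet{lrtv}.

\section{Background}

\paragraph{Notation} All $L^p$ norms are taken with respect to probability measures, and $\|A\|$ means $\|A\|_{2\to2}$. We write $\clip(z)=\max(-1,\min(1,z))$. A \emph{signal} on a standard probability space $\Omega$ is a measurable function $\Omega\to[-1,1]$. An \emph{operator} is any map from signals to integrable functions. It is \emph{finite, of size $n$}, if $\Omega$ has $n$ points. A finite operator need not be linear or continuous, and the points may have unequal weights.

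\subsection{Graphops and the action metric}

A \emph{graphop} is a self-adjoint linear operator that maps nonnegative functions to nonnegative functions. We normalize all graphops so that $\|A\|\le1$. A \emph{finite graph} is a graphop on a finite set with the uniform measure, that is, a symmetric nonnegative matrix.

The \emph{$k$-profile} $\cS_k(A)$ of an operator is the set of all joint laws of
\[
(f_1,\dots,f_k,Af_1,\dots,Af_k),\qquad f_1,\dots,f_k\text{ signals}.
\]
These are probability measures on Euclidean $\R^{2k}$, whatever the underlying space. Let $d_H^{LP}$ and $d_H^{W}$ be the Hausdorff distances induced by the L\'evy--Prokhorov and $2$-Wasserstein metrics. Define
\[
d_M(A,B):=\sum_{k\ge1}2^{-k}d_H^{LP}(\cS_k(A),\cS_k(B)),\qquad
d_W(A,B):=\sum_{k\ge1}2^{-k}d_H^{W}(\cS_k(A),\cS_k(B)).
\]
The first is the action metric of \citet{bs}. The inequalities of Chebyshev and Jensen give $d_M\le d_W^{2/3}$.

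\subsection{Discretization and graphop neural networks}

Let $E_n$ be the projection of $L^2([0,1])$ that averages over each of $n$ equal intervals. The \emph{discretization} $A_n$ of \citet{le} is the restriction of $E_nAE_n$ to the range of $E_n$, viewed as a finite graph on $n$ vertices. A \emph{relabeling} of $A$ is its conjugate by a measure-preserving bijection of $[0,1]$. Relabeling does not change profiles.

A \emph{graphop neural network} with $L$ layers, width at most $W$ and filter order $K$ is given by
\[
X_0=X,\qquad [X_l]_a=\sigma\Big(\sum_b\sum_{j=0}^{K-1}h^l_{a,b,j}A^j[X_{l-1}]_b\Big),\qquad \Phi(h,A,X)=X_L .
\]
The input and output have one feature. We assume that $|h|\le1$ entrywise and that $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. Put $C_\Phi:=LK(WK)^L$.

\section{Noisy cube graphops}\label{sec:cube}

Our lower bounds come from graphops that store a discrete structure in their coordinate functions. We define them here and state how the structure can be recovered from any finite approximation.

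\subsection{Construction}

A \emph{system} $(I,\pi)$ is a finite or countable set $I$ with involutions $\pi_1,\dots,\pi_m$. Give $\{-1,1\}^I$ the uniform product measure and let $x_i$ be its coordinate functions. The \emph{noise operator} $T_\theta$ keeps each coordinate with probability $\theta$ and resamples it otherwise. It multiplies multilinear monomials of degree $d$ by $\theta^d$. Let $U_j$ be the operator that permutes coordinates, with $U_jx_i=x_{\pi_j(i)}$, and let $U_0=\Id$. Fix $\gamma:=10^{-16}$. For $0<\theta\le\gamma$ define
\begin{equation}\label{eq:cube}
A_{\pi,\theta}:=T_\theta M,\qquad M:=(1-\gamma)\Id+\gamma\sum_{j=1}^m b_jU_j,\qquad b_j:=\frac{2^{j-1}}{2^m-1}.
\end{equation}
The $U_j$ are self-adjoint and commute with $T_\theta$, so $A_{\pi,\theta}$ is a graphop with $A_{\pi,\theta}1=1$.

The inequality of \citet{bonami} states that $\|T_\theta\|_{p\to q}=1$ for $0\le\theta\le\rho_{p,q}$. Since $M$ contracts every $L^p$, we also have $\|A_{\pi,\theta}\|_{p\to q}=1$ in this range. If $I$ is finite, then $A_{\pi,\theta}$ is a finite graph. If $I$ is infinite, binary expansion identifies it with a graphop on $[0,1]$.

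\subsection{From finite operators to finite systems}

The \emph{pattern} of a tuple $(i_1,\dots,i_t)\in I^t$ is the set of triples $(j,a,b)$, $0\le j\le m$, such that $\pi_j(i_a)=i_b$. Here $\pi_0$ is the identity. Two systems are \emph{$t$-equivalent} if their $t$-tuples realize the same set of patterns.

\begin{lemma}[Decoding]\label{lem:decode}
For $m\ge1$ and $t\ge2$ there is a rational $\eps(m,t)>0$, computable from $m$ and $t$, with the following property. Let $(I,\pi)$ be a system with $m$ involutions, let $0<\theta\le\gamma$, and let $B$ be a finite operator of size $n$ such that
\[
\min\{d_M(A_{\pi,\theta},B),\,d_W(A_{\pi,\theta},B)\}<\eps(m,t)\,\theta .
\]
Then some system with at most $3^n$ points is $t$-equivalent to the disjoint union of two copies of $(I,\pi)$.
\end{lemma}

The proof is in Appendix \ref{app:decode}. The hypothesis tolerates errors on a small fraction of the vertices, while the conclusion has no exceptional points. This is what allows the pigeonhole principle to obstruct approximation.

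\section{Main result: The error floor}\label{sec:main}

Throughout this section $C\ge1$, $0<\eps\le1$ and $\rho=\rho_{p,q}$.

\subsection{Results for graphops}

\begin{theorem}[Approximation]\label{thm:upper}
Every $A\in\cG_{p,q}(C)$ satisfies
\[
\limsup_{n\to\infty}d_W(A,A_n)\le9\rho .
\]
If $p<q$, there is a relabeling of $A$, depending on $\eps$, for which
\[
d_W(A,A_n)\le9\rho+\eps\qquad\text{for all }n\ge n_0:=\Big\lceil\exp\big((2C/\eps)^{c_{p,q}/\eps^2}\big)\Big\rceil,
\]
where $c_{p,q}$ depends only on $p$ and $q$.
\end{theorem}

\begin{corollary}[Transferability]\label{cor:transfer}
Let $p<q$. Every finite graph $G$ with $\|G\|\le1$ and $\|G\|_{p\to q}\le C$, of any size, is within $18\rho+2\eps$ in $d_W$ of a finite graph with at most $n_0$ vertices.
\end{corollary}

The term proportional to $\rho$ does not vanish as $n$ grows. The next theorem shows that it cannot be removed, and completes the proof of \eqref{eq:main}.

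\begin{theorem}[Inapproximability]\label{thm:lower}
There is an absolute constant $c>0$ such that for all $p,q$ with $\rho>0$, some $A\in\cG_{p,q}(1)$ with $A1=1$ satisfies
\[
d_W(A,B)\ge c\rho\quad\text{and}\quad d_M(A,B)\ge c\rho\qquad\text{for every finite operator }B.
\]
\end{theorem}

The obstruction also affects finite graphs. Let $n^*(\eps)$ be the least $n$ such that every finite graph with $\|G\|\le1$ and $\|G\|_{p\to q}\le C$ is within $\eps$ in $d_M$ of a finite operator of size at most $n$. This number is finite, because sets of operators of bounded norm are totally bounded in $d_M$ \citep{bs}.

\begin{theorem}[No computable rate]\label{thm:uncomputable}
Fix $p$, $q$ and $C$. The function $j\mapsto n^*(1/j)$ on the positive integers is bounded above by a computable function if and only if $\rho=0$.
\end{theorem}

The positive results are consequences of the following statement about spectra.

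\begin{theorem}[Spectrum]\label{thm:spectral}
Let $1<p<q<\infty$ and $A\in\cG_{p,q}(C)$. The spectral projection of $A$ for the set $\{|\lambda|>\rho+\eps\}$ has rank at most
\[
D:=(3C/\eps)^{16\kappa\rho/\eps},\qquad \kappa:=\max\Big\{\frac{p^2}{p-1},\frac{q^2}{q-1}\Big\}.
\]
In particular, the essential spectrum of $A$ lies in $[-\rho,\rho]$.
\end{theorem}

The constant $\rho$ is optimal: on the infinite cube, $T_\rho$ belongs to $\cG_{p,q}(1)$ and has the eigenvalue $\rho$ with infinite multiplicity.

\paragraph{Proof sketch} For Theorem \ref{thm:spectral}, many large eigenvalues give a map $u$ from the vertices to a high-dimensional sphere. A positive share of the edges have correlation above $\rho$, while independent vertices are almost orthogonal. For a Gaussian vector $\xi$, the function $\exp(s\ip{\xi}{u})$ then behaves like the extremal function in Nelson's inequality, and it forces $\|A\|_{p\to q}$ to be large (Appendix \ref{app:spectral}). Hence $A$ is within $\rho+\eps$ of an operator of bounded rank, which can be discretized (Appendix \ref{app:upper}).

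For Lemma \ref{lem:decode}, a GNN of bounded depth can recognize an approximate coordinate function, reduce its error, and apply $\pi_j$ to it. Any operator with nearby profiles inherits these abilities. On a finite space the accepted signals form finitely many clusters, which the network permutes (Appendix \ref{app:decode}). Theorem \ref{thm:lower} follows by encoding a directed half-line, which no finite system resembles. Theorem \ref{thm:uncomputable} follows by encoding finite quotients of groups (Appendix \ref{app:lower}).

\subsection{Results for graphop neural networks}

\begin{theorem}[Networks on arbitrary signals]\label{thm:gnn}
For every $A\in\cG_{p,q}(C)$ and every graphop neural network,
\[
\limsup_{n\to\infty}d_W\big(\Phi(h,A,\cdot),\Phi(h,A_n,\cdot)\big)\le9C_\Phi\,\rho .
\]
If $p<q$, then with the relabeling of Theorem \ref{thm:upper} and for all $n,n'\ge n_0$,
\begin{align*}
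d_W\big(\Phi(h,A,\cdot),\Phi(h,A_n,\cdot)\big)&\le C_\Phi(9\rho+\eps),\\
d_W\big(\Phi(h,A_n,\cdot),\Phi(h,A_{n'},\cdot)\big)&\le 2C_\Phi(9\rho+\eps).
\end{align*}
\end{theorem}

The relabeling and the size $n_0$ do not depend on the network. The order $\rho$ in the approximation bound is optimal, since $X\mapsto AX$ is a one-layer network with identity activation and Theorem \ref{thm:lower} applies to it.

\subsection{Assumptions}

Beyond normalization, our only assumption is a finite $p\to q$ norm. The following examples locate familiar graphs on this scale.
\begin{enumerate}
\item \emph{Dense graphs.} A graphon whose rows are uniformly bounded in $L^s$ for some $s>1$ maps $L^{s/(s-1)}$ to $L^\infty$. The floor is zero.
\item \emph{Intermediate graphs.} Noisy hypercubes $T_\theta$ have norm $1$ whenever $\theta\le\rho_{p,q}$, in every dimension. In general, $p<q$ forces polynomial degrees. If the random walk operator of a $d$-regular graph on $N$ vertices has norm at most $C$, testing it on one vertex gives $d^{1-1/q}\ge N^{1/p-1/q}/C$.
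\item \emph{Bounded-degree graphs.} For a graphing and a set $S$ of non-isolated vertices, $\|A1_S\|_q$ is at least a constant times $|S|^{1/q}$. Letting $|S|\to0$ rules out $p<q$.
\end{enumerate}

\subsection{Deviations and justifications}

We state matching bounds in $d_W$. They remain valid with the $1$-Wasserstein distance, because the lower bound uses only first moments. In $d_M$, our bounds on the floor are $c\rho$ and $(9\rho)^{2/3}$. These do not match, but they vanish for the same pairs $(p,q)$.

We also use all signals in the profiles, where \citet{le} use Lipschitz signals. The two notions are different even in the limit. Lipschitz signals with a fixed constant form a compact subset of $L^2$, and $E_nAE_n\to A$ strongly. So the Lipschitz profiles of $A_n$ and $A$ approach each other for every bounded linear $A$. By a diagonal argument, this remains true if the Lipschitz constant grows slowly enough with $n$. Theorem \ref{thm:lower} shows that this does not imply $d_M(A,A_n)\to0$, and Theorem 4 of \citet{le} should not be read as giving that implication.

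\section{Discussion and future directions}

We have determined, up to absolute constants, how closely finite graphs can imitate a $(p,q)$-bounded graphop on all signals. Approximation to arbitrary accuracy throughout the class, and computable transferability rates, are available exactly when $\rho_{p,q}=0$. Elsewhere the averaging discretization is optimal in the worst case up to a constant factor.

Several questions remain. Our constant $c$ is extremely small, and we do not know the exact order of the floor in $d_M$. The size $n_0$ is doubly exponential, and we do not claim that it is optimal. Finally, \eqref{eq:main} is a worst-case statement. The plain noise operator $T_\theta$ is a limit of finite cubes, and it would be useful to find checkable conditions that separate such examples from those of Section \ref{sec:cube}.

\appendix

\section{Proof of Theorem \ref{thm:spectral}}\label{app:spectral}

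\paragraph{Preliminaries.} Put
\[
r=\frac q{q-1},\qquad \zeta=\frac1p-\frac1q,\qquad \beta=\frac1{1+\zeta},\qquad a=\frac\beta r,\qquad b=\frac\beta p.
\]
Then $\beta\in(1/2,1)$, $a+b=1$, $(p-1)(r-1)=\rho^2$ and $r^2/(r-1)=q^2/(q-1)$.

By \citet[Theorem 6.3]{bs}, there is a symmetric finite measure $\nu$ on $[0,1]^2$, with absolutely continuous marginals, such that $\ip f{Ag}=\int f(x)g(y)\,d\nu$ for bounded $f,g$. By monotone convergence, all measurable $f,g\ge0$ satisfy
\begin{equation}\label{eq:form}
\int f(x)g(y)\,d\nu\le\min\{\|f\|_2\|g\|_2,\ C\|f\|_r\|g\|_p\},
\end{equation}
and the identity extends to $f,g\in L^2$.

\paragraph{The spectral embedding.} Suppose that the rank exceeds $D$. Choose $k>D$ orthonormal functions $\phi_1,\dots,\phi_k$, each in the spectral subspace of $\{\lambda>\rho+\eps\}$ or of $\{\lambda<-\rho-\eps\}$. Put $\psi_i=\phi_i$ in the first case and $\psi_i=-\phi_i$ in the second, so that $\ip{\phi_i}{A\psi_i}\ge\rho+\eps$. Let $w=k^{-1}\sum_i\phi_i^2$ and write
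\[
(\phi_i(x))_i=\sqrt{kw(x)}\,u(x),\qquad(\psi_i(x))_i=\sqrt{kw(x)}\,v(x),
\]
with unit vectors $u(x),v(x)\in\R^k$. Then $\int w=1$, and orthonormality gives
\begin{equation}\label{eq:iso}
\iint w(y)w(y')\ip{v(y)}{v(y')}^2\,dy\,dy'=1/k .
\end{equation}
The same identity holds for $u$.

The measure $\nu_0=\sqrt{w(x)w(y)}\,\nu$ has mass at most $1$ by \eqref{eq:form}, and $\int\ip{u(x)}{v(y)}\,d\nu_0\ge\rho+\eps$. Hence the set $Z=\{(x,y):\ip{u(x)}{v(y)}\ge\rho+\eps/2\}$ has $\nu_0(Z)\ge\eps/2$. Since $\int w^\beta\le1$, we have $\|w^a\|_r,\|w^b\|_p\le1$. Cauchy--Schwarz, the symmetry of $\nu$ and \eqref{eq:form} now give
\begin{equation}\label{eq:Z}
\frac{\eps^2}4\le\int_Zw(x)^aw(y)^b\,d\nu\cdot\int w(x)^bw(y)^a\,d\nu\le C\int_Zw(x)^aw(y)^b\,d\nu .
\end{equation}

\paragraph{Random test functions.} Set
\[
T=\frac{4\rho}\eps\log\frac{3C}\eps,\qquad s=\sqrt{\frac T{r-1}},\qquad t=\sqrt{\frac T{p-1}},
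\]
so that $k>D=e^{4\kappa T}$. For a standard Gaussian vector $\xi\in\R^k$, let $f=w^ae^{s\ip\xi u}$ and $g=w^be^{t\ip\xi v}$. By \eqref{eq:Z},
\begin{equation}\label{eq:low}
\E\int f(x)g(y)\,d\nu\ge\frac{\eps^2}{4C}\exp\Big(\frac{s^2+t^2}2+st\Big(\rho+\frac\eps2\Big)\Big).
\end{equation}

To bound the norms, put $H=p^2t^2/\beta\le2\kappa T$. Jensen's inequality gives
\begin{align*}
\E\|g\|_p^{2p}&=e^{p^2t^2}\iint\Big(w(y)w(y')e^{H\ip{v(y)}{v(y')}}\Big)^\beta dy\,dy'\\
&\le e^{p^2t^2}\Big(\iint w(y)w(y')e^{H\ip{v(y)}{v(y')}}\,dy\,dy'\Big)^\beta .
\end{align*}
For $|z|\le1$ we have $e^{Hz}\le1+|z|e^H$. By \eqref{eq:iso} and Cauchy--Schwarz, the last double integral is at most $1+e^H/\sqrt k\le2$. Therefore $\E\|g\|_p^2\le2e^{pt^2}$. In the same way $\E\|f\|_r^2\le2e^{rs^2}$. By \eqref{eq:form} and Cauchy--Schwarz,
\begin{equation}\label{eq:up}
\E\int f(x)g(y)\,d\nu\le2C\exp\Big(\frac{rs^2+pt^2}2\Big).
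\end{equation}
Now $st=T/\rho$ and $(r-1)s^2=(p-1)t^2=T$. Comparing \eqref{eq:low} with \eqref{eq:up} yields $e^{T\eps/(2\rho)}\le8C^2/\eps^2$. The left side equals $9C^2/\eps^2$, a contradiction. \qed

\section{Proofs of the approximation and transferability bounds}\label{app:upper}

\subsection{From operator norms to profiles}

If $\|A\|,\|A'\|\le1$ and $X,X'$ are signals, then
\begin{equation}\label{eq:stable}
\|\Phi(h,A,X)-\Phi(h,A',X')\|_2\le C_\Phi\big(\|A-A'\|+\|X-X'\|_2\big).
\end{equation}
Indeed, features in layer $l$ have norm at most $(WK)^l$, and $\|A^j-A'^j\|\le K\|A-A'\|$ for $j<K$. So the largest error $e_l$ in layer $l$ satisfies $e_l\le WK\,e_{l-1}+K(WK)^l\|A-A'\|$, which gives \eqref{eq:stable}. For $\Phi(h,A,X)=AX$, the inequality holds with $1$ in place of $C_\Phi$. The arguments below therefore prove Theorems \ref{thm:upper} and \ref{thm:gnn} together.

\begin{lemma}\label{lem:block}
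Let $m\le n$, and suppose that $\|(\Id-E_m)A\|\le\alpha$ and $\|(\Id-E_n)A\|\le\alpha$. Then
\[
d_W\big(\Phi(h,A,\cdot),\Phi(h,A_n,\cdot)\big)\le C_\Phi\Big(9\alpha+100\cdot2^{-\sqrt{2\log_2(n/m)}}\Big).
\]
\end{lemma}

\begin{proof}
By self-adjointness, both $\bar A:=E_mAE_m$ and $E_nAE_n$ are within $2\alpha$ of $A$ in norm. Call a signal a \emph{step signal} if it lies in the range of $E_n$. On step signals, $\Phi(h,A_n,\cdot)=\Phi(h,E_nAE_n,\cdot)$.

Fix $k$ and consider the joint law of $k$ signals and their outputs. By \eqref{eq:stable}, changing the operator by $\delta$ in norm moves this law by at most $C_\Phi\sqrt k\,\delta$ in Wasserstein distance. Changing each signal by $\delta$ in $L^2$ moves it by at most $2C_\Phi\sqrt k\,\delta$. In particular, every element of $\cS_k(\Phi(h,A_n,\cdot))$ is within $2C_\Phi\sqrt k\,\alpha$ of $\cS_k(\Phi(h,A,\cdot))$.

For the other direction, start with $k$ arbitrary signals. Put $N=n/m$ and $s=\lfloor N^{1/(k+2)}\rfloor$, and proceed as follows.
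\begin{enumerate}
\item Replace $A$ by $\bar A$, a change of at most $2\alpha$.
\item Round each signal to $s$ equally spaced values, a change of at most $1/s\le2N^{-1/(k+2)}$.
\item Within each of the $m$ blocks of $E_m$, rearrange the $s^k$ joint level sets into intervals. The joint law of inputs and outputs does not change. Indeed, by induction on the layer, a feature at a point is a function of its block and its input value, and this function depends only on the laws of the input within the blocks.
\item Set the signals to zero on those of the $n$ grid intervals where they are not all constant. There are at most $ms^k$ such intervals, so the change is at most $\sqrt{s^k/N}\le N^{-1/(k+2)}$. We now have step signals.
\item Replace $\bar A$ by $E_nAE_n$, a change of at most $4\alpha$.
\end{enumerate}
The Hausdorff distance of the $k$-profiles is thus at most $6C_\Phi\sqrt k\,(\alpha+N^{-1/(k+2)})$. To sum over $k$, use $\sum_k2^{-k}\sqrt k\le\sqrt2$, $\sum_k2^{-k/2}\sqrt k\le8.25$, and the AM--GM bound
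$2^{-k/2}N^{-1/(k+2)}\le2\cdot2^{-\sqrt{2\log_2N}}$.
\end{proof}

\subsection{A regularity lemma}

\begin{lemma}\label{lem:reg}
Let $1<p<q<\infty$ and $A\in\cG_{p,q}(C)$, and let $D$ be as in Theorem \ref{thm:spectral}. Then $\limsup_n\|(\Id-E_n)A\|\le\rho$. Moreover, after a relabeling, $\|(\Id-E_n)A\|\le\rho+3\eps$ for all $n\ge m$, where
\[
\log m=O\big(D\zeta^{-1}\log(2CD/\eps)\big),\qquad\zeta=1/p-1/q .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of Theorem \ref{thm:spectral}. Then
\begin{equation}\label{eq:split}
\|(\Id-E_n)A\|\le\rho+\eps+\|(\Id-E_n)A\Pi\| .
\end{equation}
The last term tends to zero, since $\Pi$ has finite rank and $E_n\to\Id$ strongly. This proves the first claim.

For the second, use the notation of Appendix \ref{app:spectral}. For $f,g\ge0$, the product $f(x)g(y)$ is the geometric mean of $f(x)^{2a}g(y)^{2b}$ and $f(x)^{2b}g(y)^{2a}$. So Cauchy--Schwarz and \eqref{eq:form} give $\ip f{Ag}\le C\|f\|_{2\beta}\|g\|_{2\beta}$. By duality and H\"older's inequality,
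\begin{equation}\label{eq:ui}
\|1_SA\phi\|_2\le C|S|^{\zeta/2}\|\phi\|_2\qquad\text{for every measurable }S.
\end{equation}

Let $(\phi_i)$ be an orthonormal basis of the range of $\Pi$ and let $g_i=A\phi_i$. Put $\eta=\eps/\sqrt D$, $\omega=(\eta/C)^{2/\zeta}$ and $R=\sqrt{2D/\omega}$. The set where some $|g_i|$ exceeds $R$ has measure at most $\omega/2$. Divide its complement, according to the values of the $g_i$, into at most $J:=(2R/\eta+1)^D$ cells on which each $g_i$ oscillates by at most $\eta$. Relabel so that the cells and the exceptional set are intervals.

Let $n\ge m:=\lceil2J/\omega\rceil$. The union $S$ of the grid intervals not contained in a single cell has measure at most $\omega/2+J/n\le\omega$. By \eqref{eq:ui},
\[
\|(\Id-E_n)g_i\|_2\le\eta+\|1_Sg_i\|_2\le2\eta .
\]
Hence $\|(\Id-E_n)A\Pi\|\le2\eta\sqrt D=2\eps$, and \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:gnn} and Corollary \ref{cor:transfer}}

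If $p\ge q$, apply Lemma \ref{lem:block} with $\alpha=1$ and $m=1$.

Let $1<p<q<\infty$. The bounds on the limit superior follow from Lemma \ref{lem:block} and the first part of Lemma \ref{lem:reg}, by fixing a large $m$ and letting $n\to\infty$. Next take the relabeling and the number $m$ from the second part. Lemma \ref{lem:block} gives the bound $C_\Phi(9\rho+28\eps)$ as soon as $2\log_2(n/m)\ge\log_2^2(100/\eps)$. Since $D\le(3C/\eps)^{16\kappa/\eps}$, rescaling $\eps$ gives the stated $n_0$.

It remains to treat $\rho=0$. By self-adjointness $\|A\|_{1\to q}=\|A\|_{q'\to\infty}$, where $q'$ is the conjugate exponent. So we may assume $q=\infty$ and $p<\infty$, and we may increase $p$ to be at least $2$. For $\eps\le1/2$ let $\tilde q=1+(p-1)/\eps^2$. Then $A\in\cG_{p,\tilde q}(C)$. The pair $(p,\tilde q)$ has $\rho_{p,\tilde q}=\eps$, $\kappa=O_p(\eps^{-2})$ and $\zeta\ge1/(2p)$, so $D\le(3C/\eps)^{O_p(\eps^{-2})}$. The previous argument gives a limit superior of at most $9C_\Phi\eps$ and a uniform bound of $37C_\Phi\eps$. Let $\eps\to0$ in the first and rescale $\eps$ in the second.

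The last inequality of Theorem \ref{thm:gnn} is the triangle inequality.

For Corollary \ref{cor:transfer}, suppose that $G$ has $N>n_0$ vertices. Identify its signals with step functions and let $A=GE_N$. Then $A\in\cG_{p,q}(C)$. The functions $g_i$ in Lemma \ref{lem:reg} are constant on the $N$ grid intervals, so the relabeling can be chosen to permute these intervals. After it, $A_N$ is isomorphic to $G$, and $d_W(A_N,A_{n_0})\le18\rho+2\eps$ by Theorem \ref{thm:upper}. \qed

\section{Proof of Lemma \ref{lem:decode}}\label{app:decode}

Write $A=A_{\pi,\theta}$. For any operator $B$, define the centered and rescaled operator
\[
\hat Bf:=\clip\big((Bf-\E f)/\theta\big).
\]
Let $P$ be the orthogonal projection onto the closed span of the coordinate functions of the cube. Then $\hat Af=\clip(Qf)$, where
\begin{equation}\label{eq:Q}
Qf:=(Af-\E f)/\theta,\qquad\|Q\|\le1,\qquad\|Q-MP\|\le\theta .
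\end{equation}
This holds because $Q$ vanishes on constants and equals $\theta^{d-1}M$ in degree $d\ge1$. In particular, $\hat A$ is $1$-Lipschitz in $L^2$.

Call the functions $\pm x_i$ \emph{dictators}. Distinct dictators are at distance at least $\sqrt2$. With the involutions $U_1,\dots,U_m$, the dictators form two disjoint copies of $(I,\pi)$. For a dictator $x$,
\begin{equation}\label{eq:dict}
\hat Ax=Qx=(1-\gamma)x+\gamma\sum_{j=1}^m b_jU_jx,\qquad x\cdot\hat Ax\ge1-2\gamma\ \text{ pointwise}.
\end{equation}

\subsection{Testing and correcting dictators}

\begin{lemma}[Test]\label{lem:test}
A signal $f$ with $\|\hat Af\|_2\ge1-4\gamma$ is within $10^{-3}$ of a dictator in $L^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:Q}, $\|Pf\|_2\ge1-\alpha$ with $\alpha=5\gamma$. Write $g=Pf/\|Pf\|_2=\sum_ic_ix_i$. Then $\E|g|\ge\ip fg\ge1-\alpha$, so $\E(|g|-1)^2\le2\alpha$. A Rademacher sum of norm $1$ has $\E g^4=3-2\sum_ic_i^4$ and $\E g^6\le15$. Therefore, by Cauchy--Schwarz,
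\[
2-2\sum_ic_i^4=\E(g^2-1)^2\le\E\big[\,\big||g|-1\big|\,(|g|+1)^3\big]\le27\sqrt{2\alpha}\le40\sqrt\alpha .
\]
Thus $\max_i|c_i|\ge\sum_ic_i^4\ge1-20\sqrt\alpha$, and some dictator $x$ has $\ip fx\ge1-21\sqrt\alpha$. It follows that $\|f-x\|_2^2\le42\sqrt\alpha<10^{-6}$.
\end{proof}

The numbers $(1-\gamma)z_0+\gamma\sum_{j\ge1}b_jz_j$, for $z\in\{-1,1\}^{m+1}$, are separated by at least $2^{1-m}\gamma$. Put $\Lambda=2^m/\gamma$. For $1\le j\le m$, choose a $\Lambda$-Lipschitz map $\delta_j:[-1,1]\to[-1,1]$ that sends each of these numbers to its $z_j$. Let $\delta_0(y)=\clip(2y)$. For any operator $B$, define
\[
D_j^Bf:=\delta_j(\hat Bf),\qquad0\le j\le m.
\]
Each $D_j^A$ is $\Lambda$-Lipschitz in $L^2$. By \eqref{eq:dict}, $D_j^Ax=U_jx$ for every dictator $x$.

\begin{lemma}[Correction]\label{lem:correct}
If a signal $f$ is within $10^{-3}$ of a dictator $x$, then $\|D_0^Af-x\|_2\le\frac12\|f-x\|_2$.
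\end{lemma}

\begin{proof}
Let $e=f-x$. By \eqref{eq:dict}, $D_0^Af=x$ wherever $|Qe|\le1/4$. The Rademacher sum $MPe$ has fourth moment at most $3\|e\|_2^4$. Apply Markov's inequality at level $1/8$ to $MPe$ and to $(Q-MP)e$. This gives
\[
\|D_0^Af-x\|_2^2\le4\Pr(|Qe|>1/4)\le4\big(3\cdot8^4\|e\|_2^4+8^2\theta^2\|e\|_2^2\big)\le\tfrac14\|e\|_2^2.\qedhere
\]
\end{proof}

Let $\ell$ be the least integer with $\Lambda2^{-\ell}\le\gamma/2$. Put $S_j^B:=D_j^B(D_0^B)^\ell$ for $1\le j\le m$, and $S_0^B:=\Id$. By Lemma \ref{lem:correct}, for a dictator $x$ and $j\ge1$,
\begin{equation}\label{eq:succ}
\|g-x\|_2\le10^{-3}\quad\Longrightarrow\quad\|S_j^Ag-U_jx\|_2\le\gamma/2 .
\end{equation}

\subsection{Transferring computations}

Set
\[
k=t(\ell+m+1),\qquad\eta=\frac\gamma{16\Lambda^{\ell+1}},\qquad\eps(m,t)=\frac{\eta^2}{12\cdot2^k},
\]
and let $B$ satisfy the hypothesis of Lemma \ref{lem:decode}.

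\paragraph{Copies.} We claim that for any list of at most $k$ signals on one of the two spaces, there are signals on the other space, called their \emph{copies}, and a coupling of the spaces in which
\begin{equation}\label{eq:copy}
\|f-g\|_2\le\eta,\qquad\|\hat Bf-\hat Ag\|_2\le\eta
\end{equation}
for each corresponding pair, with $f$ on the finite space and $g$ on the cube.

The $k$-profiles are at Hausdorff distance less than $\eta^2\theta/12$ in one of the two metrics. So we can choose the copies and a coupling such that the difference $\Delta\in\R^{2k}$ of the two profile vectors satisfies $\E\min(|\Delta|,2)\le\eta^2\theta/4$. In the L\'evy--Prokhorov case this uses Strassen's theorem: laws at distance less than $\delta$ can be coupled with $\Pr(|\Delta|>\delta)\le\delta$. The coupling of the laws lifts to the underlying spaces by disintegration. It follows that $|\E f-\E g|\le\|f-g\|_1\le\eta^2\theta/4$, and then that $\|\hat Bf-\hat Ag\|_1\le\eta^2/2$. All four functions take values in $[-1,1]$, so \eqref{eq:copy} follows.

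\paragraph{Accepted signals.} Call a signal $f$ on the finite space \emph{accepted} if $\|\hat Bf\|_2\ge1-3\gamma$. Let $f_1,\dots,f_t$ be accepted. Take simultaneous copies of the $k$ signals
\[
(D_0^B)^if_a\quad(0\le i\le\ell),\qquad S_j^Bf_a\quad(1\le j\le m),\qquad1\le a\le t.
\]
Let $g_a$ be the copy of $f_a$. By \eqref{eq:copy} and Lemma \ref{lem:test}, $g_a$ is within $10^{-3}$ of a dictator $\chi_a$.

Suppose that $f$ and $f'=D_j^Bf$ both occur in the list, with copies $g$ and $g'$. Then \eqref{eq:copy} gives $\|g'-D_j^Ag\|_2\le2\Lambda\eta$. The maps $D_j^A$ are $\Lambda$-Lipschitz. So for $j\ge1$, the copy of $S_j^Bf_a$ is within
\[
2\Lambda\eta(1+\Lambda+\dots+\Lambda^\ell)\le4\Lambda^{\ell+1}\eta=\gamma/4
\]
of $S_j^Ag_a$. By \eqref{eq:succ}, it is within $3\gamma/4$ of $U_j\chi_a$. This argument uses no continuity of $B$. It has two consequences.

First, $S_j^Bf_a$ is accepted, since $\|\hat BS_j^Bf_a\|_2\ge1-2\gamma-3\gamma/4-\eta\ge1-3\gamma$. Second, for all $0\le i,j\le m$ and all $a,b$,
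\begin{equation}\label{eq:dist}
\Big|\,\|S_i^Bf_a-S_j^Bf_b\|_2-\|U_i\chi_a-U_j\chi_b\|_2\Big|\le2(10^{-3}+\eta)\le\frac1{100}.
\end{equation}

\subsection{The finite system}

By \eqref{eq:dist}, two accepted signals are at distance either at most $1/100$ or more than $1$. Being at distance at most $1/100$ is therefore an equivalence relation. Let $Y$ be its set of classes. Representatives of the classes are $1$-separated points in the unit ball of a Euclidean space of dimension at most $n$. Comparing volumes gives $|Y|\le3^n$.

Define $\tau_j[f]=[S_j^Bf]$. This is well defined: if $f_1$ and $f_2$ are equivalent, then $\chi_1=\chi_2$ in \eqref{eq:dist}, so $S_j^Bf_1$ and $S_j^Bf_2$ are equivalent. Again by \eqref{eq:dist}, the tuples $([f_a])_a$ and $(\chi_a)_a$ have the same pattern. Thus every pattern of $(Y,\tau)$ occurs among the dictators. Applied to the pair $(y,\tau_jy)$, this also shows that $\tau_j$ is an involution.

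Conversely, let $z_1,\dots,z_t$ be dictators and let $f_1,\dots,f_t$ be copies of them on the finite space. They are accepted, by \eqref{eq:dict} and \eqref{eq:copy}. Construct $g_a$ and $\chi_a$ from the $f_a$ as above. It suffices to show that $(\chi_a)_a$ and $(z_a)_a$ have the same pattern.

Glue the two couplings along the finite space. In the resulting coupling of the cube with itself,
\[
\|g_a-z_a\|_2\le2\eta,\qquad\|\hat Ag_a-\hat Az_a\|_2\le2\eta .
\]
Since $D_0^Az_a=z_a$ and $\delta_0$ is $2$-Lipschitz, we get $\|D_0^Ag_a-g_a\|_2\le6\eta$. Lemma \ref{lem:correct} then gives $\|g_a-\chi_a\|_2\le6\eta+\frac12\|g_a-\chi_a\|_2$, so $\|g_a-\chi_a\|_2\le12\eta$. Hence $\|\hat A\chi_a-\hat Az_a\|_2\le14\eta$ in the coupling. Applying $\delta_j$ gives $\|U_j\chi_a-U_jz_a\|_2\le14\Lambda\eta$ for $0\le j\le m$.

Corresponding distances in the families $(U_j\chi_a)$ and $(U_jz_a)$ therefore differ by at most $28\Lambda\eta<1$. Each distance is zero or at least $\sqrt2$, so the patterns agree. \qed

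\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $I=\{1,2,3,\dots\}$. For $j=1,2,3$, let $\pi_j$ exchange $i$ and $i+1$ for every $i\equiv j\pmod3$, and fix all other points. Indices of involutions are read modulo $3$. The system has two properties.
\begin{enumerate}
\item[(a)] Some point $y$ is fixed by $\pi_3$ and moved by $\pi_1$, and $\pi_1y$ is moved by $\pi_2$. One can take $y=1$.
\item[(b)] If $y'=\pi_jy\ne y$ and $y''=\pi_{j+1}y'\ne y'$, then $\pi_{j+2}y''\ne y''$. Indeed, $y'$ is moved by both $\pi_j$ and $\pi_{j+1}$, so $y'\equiv j+1$ and $y''=y'+1\equiv j+2$.
\end{enumerate}
Both properties hold in two disjoint copies of the system, and both are preserved by $3$-equivalence.

No finite system $(Y,\tau)$ has both. Otherwise, let $y_1$ be the point given by (a), and put $y_{i+1}=\tau_iy_i$. By (a), (b) and induction, $y_{i+1}\ne y_i$ for all $i$. The permutation $\tau_3\tau_2\tau_1$ has finite order, so $y_{3s+1}=y_1$ for some $s\ge1$. Then $y_{3s}=\tau_3y_1=y_1=y_{3s+1}$, a contradiction.

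Take $\theta=\gamma\rho$ and $A=A_{\pi,\theta}$, which belongs to $\cG_{p,q}(1)$. By Lemma \ref{lem:decode}, every finite operator has distance at least $\eps(3,3)\gamma\rho$ from $A$ in both metrics. This proves the theorem with $c=\gamma\,\eps(3,3)$. \qed

\subsection{Proof of Theorem \ref{thm:uncomputable}}

If $\rho=0$, Corollary \ref{cor:transfer} and the inequality $d_M\le d_W^{2/3}$ give a computable bound.

Let $\rho>0$, and fix a rational $\theta$ with $0<\theta\le\min(\gamma,\rho)$. We use the theorem of \citet{bw}: no algorithm decides whether a given finitely presented group has a nontrivial finite quotient. Suppose that $n^*$ has a computable bound.

Consider a presentation of a group $\Gamma$ with generators $s_1,\dots,s_e$ and relators of length at most $R$, where $R\ge1$. Put $m=e+2$ and $t=2R+1$, and compute an integer $n\ge n^*(\eps(m,t)\theta/2)$. We claim that if $\Gamma$ has a nontrivial finite quotient $F$, then it acts nontrivially on a set of at most $3^n$ points.

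Let $I=F\times\{0,1\}\times\{0,1\}$ and put $s_{e+1}=1$. For $j\le e+1$, let $\pi_j$ exchange $(g,0,z)$ with $(s_jg,1,z)$. Let $\pi_m$ fix each $(g,0,z)$ and exchange $(g,1,0)$ with $(g,1,1)$. For $j\le e$, the permutation $\pi_{e+1}\pi_j$ sends $(g,0,z)$ to $(s_jg,0,z)$. Consequently:
\begin{enumerate}
\item the permutations $\pi_{e+1}\pi_j$ preserve the set of fixed points of $\pi_m$;
\item on this set they satisfy the relators of $\Gamma$;
\item one of them moves a point of this set.
\end{enumerate}
A relator is traced by a path with at most $2R+1$ points. So each of these statements depends only on the set of patterns of $t$-tuples. Each also holds in two disjoint copies of $(I,\pi)$.

The finite graph $A_{\pi,\theta}$ has $2\to2$ and $p\to q$ norm $1$. By the choice of $n$ and Lemma \ref{lem:decode}, the three statements hold in a system with at most $3^n$ points. This proves the claim.

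We can now decide whether $\Gamma$ has a nontrivial finite quotient, by checking all assignments of permutations of $3^n$ points to the generators. This contradicts the theorem of \citet{bw}. \qed

\end{document}
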